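# Relatively Robust Multicriteria Decisions: Short Proofs by Pairwise Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber (2026) rates a decision by the worst ratio, over all weights, of its weighted objective to the best attainable value. His main results identify this performance index with the smallest criterion-specific ratio, and show that maximizing an $\varepsilon$-augmented index yields efficient decisions with a nearly optimal index. We prove these results by comparing two decisions at a time, for a compact action set and continuous nonnegative criteria with positive maxima. Each proof takes a few lines and uses no convex analysis, maximum theorem, or comparative statics. As $\varepsilon\to0^+$, the maximizers have accumulation points, all of which are robust. Their lower set limit, stated in the source to be nonempty, can be empty, as a two-criterion example shows. It is nonempty when the action set is finite or the robust decision is unique.

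**Keywords:** multicriteria decisions • relative regret • robust optimization • set limits • weight ambiguity

## 1. Introduction

A decision maker who cannot say how much each criterion matters may still want a choice that performs acceptably under every weighting. Weber (2026) proposes a Pareto-efficient decision that secures the largest possible fraction of the optimal weighted objective, whatever the weights. His abstract singles out two main results. The first is a *representation* of the secured fraction as a minimum of finitely many ratios (his Proposition 2). The second is a *method* for approximating a robust decision (his Propositions 3 and 4).

We give short, self-contained proofs of both. The existing arguments study how optimal values and optimal solutions vary with a parameter, either the weight vector or $\varepsilon$. This can be avoided by holding the parameter fixed and comparing a decision with a single rival.

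One assertion requires a correction. Weber's Proposition 3 concerns a set limit that is defined by the formula for the lower limit, but is described and used as the set of accumulation points. Under the second reading, we prove the entire proposition. Under the first, we prove its inclusion and show that its nonemptiness claim is false.

### 1.1. A Practical Example

Four product designs score $(10,2)$, $(2,10)$, $(6,6)$, and $(6,7)$ on durability and comfort. On each criterion, the last two designs obtain at least 60% of any rival's score. They therefore obtain at least 60% of any rival's weighted score, and no better guarantee holds if only durability matters. Giving some weight to the average score breaks the tie in favor of the efficient design $(6,7)$. The general proofs follow the same reasoning.

### 1.2. Literature

**1.2.1. Reduction to Extreme Weights.** Relative regret is treated by Kouvelis and Yu (1997) and Weber (2023). Weber (2026) derives the representation in three stages: the optimal value is convex in the weights, the performance ratio is therefore quasiconcave, and a descent through the faces of the simplex reaches a vertex. Becker et al. (2026, theorem 1(ii)) prove the corresponding vertex reduction for minimization problems with affine uncertainty. They too proceed in three stages, using concavity of the optimal value, quasiconvexity of relative regret, and a maximum principle.

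The closest precedent for our argument is Hauser et al. (2013, corollary 4.1). For absolute regret in portfolio choice, they take a weighted sum of the vertex inequalities and then invoke convexity of the optimal value. They also note that a regret bound can be written as one inequality per rival. We sum the inequalities for a fixed rival, which makes the convexity step unnecessary. The summation itself is classical: it is how one proves that a ratio of sums lies between the extreme termwise ratios (Cauchy 1821). Comparing two decisions criterion by criterion, up to a factor, is also standard in multiobjective approximation (see Bachtler 2026, section 4).

**1.2.2. Augmented Objectives.** Measuring criteria as fractions of their maxima is familiar from bargaining (Kalai and Smorodinsky 1975). Augmenting a worst-criterion objective by a sum to secure efficiency goes back to Wierzbicki (1980) and Steuer and Choo (1983). That a vanishing perturbation selects those optimizers which are best for the perturbing function is the viscosity selection principle (Attouch 1996). The closing comparison of averages in our Proposition 3 also appears in Weber's proof.

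We claim none of these devices as new, and no proof below relies on a result from these works. Our contribution is the shorter derivation, summarized in Table 1, together with the correction concerning the set limit.

**Table 1.** Ingredients of the Proofs

| Result in Weber (2026) | Used there | Used here |
|---|---|---|
| Representation (his Proposition 2) | Convex value function, quasiconcavity, descent through faces | One weighted sum |
| Tolerance (his Proposition 4) | Monotonicity in $\varepsilon$ of the optimal value and of the average ratio (his Lemmas 5 and 6 and Proposition 1) | One chain of inequalities |
| Limit (his Proposition 3) | Upper semicontinuity of maximizers, an outcome-space argument (his Lemma 4), comparison of averages | Taking limits in two inequalities |

### 1.3. Outline

Section 2 presents the model and the representation. Section 3 treats the approximation method, the set limits, and restricted weights. Section 4 covers finite action sets, and Section 5 concludes. The proofs are in the appendix.

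## 2. Basic Framework

### 2.1. Decision Problem

Throughout, $\mathcal X\subset\mathbb R^m$ is a nonempty compact *action set*, and the *criteria* $f_i:\mathcal X\to\mathbb R_+$, for $i\in\mathcal N=\{1,\dots,n\}$, are continuous with¹

$$f_i^*=\max_{x\in\mathcal X}f_i(x)>0 .$$

Write $f=(f_1,\dots,f_n)$, and let $\Delta\subset\mathbb R^n_+$ be the unit simplex, with vertices $e_1,\dots,e_n$. For a weight vector $\lambda\in\mathbb R^n_+\setminus\{0\}$, the *weighted objective* and its optimal value are

$$F(x|\lambda)=\sum_{i\in\mathcal N}\lambda_if_i(x),\qquad F^*(\lambda)=\max_{x\in\mathcal X}F(x|\lambda).$$

Note that $F^*(\lambda)\ge\max_i\lambda_if_i^*>0$.

### 2.2. Performance Index

The *performance index* and the *criterion-specific performance ratios* of a decision $x$ are

$$\rho(x)=\inf_{\lambda\in\Delta}\frac{F(x|\lambda)}{F^*(\lambda)},\qquad \phi_i(x)=\frac{f_i(x)}{f_i^*}\in[0,1].\tag{1}$$

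**Proposition 1.** *For every $x\in\mathcal X$, the infimum in (1) is attained, and*

$$\rho(x)=\min_{i\in\mathcal N}\phi_i(x).\tag{2}$$

This is Weber's Proposition 2. It shows in particular that $\rho$ is continuous, so that $\rho^*=\max\rho(\mathcal X)$ exists.

## 3. Robust Multicriteria Decision Making

### 3.1. Robust Decision Set

A decision $x'$ *dominates* $x$, written $x'\succ x$, if $f(x')\ge f(x)$ componentwise and $f(x')\ne f(x)$. Let $\mathcal P$ be the set of undominated, or *efficient*, decisions. The sets of *pseudo-robust* and *robust* decisions are, respectively,

$$\Psi=\arg\max_{x\in\mathcal X}\rho(x),\qquad \mathcal R=\Psi\cap\mathcal P .$$

Let $\mu=(1/n)\sum_i\phi_i$ be the average ratio, and let $\mu_1=\max\mu(\mathcal X)\in(0,1]$. By (2), we have $0\le\rho\le\mu$ and

$$x'\succ x\quad\Longrightarrow\quad\rho(x')\ge\rho(x)\ \text{ and }\ \mu(x')>\mu(x).\tag{3}$$

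### 3.2. Robust Decisions: Computation

For $\varepsilon\in[0,1]$, the *$\varepsilon$-augmented performance index* and its set of maximizers are

$$\Phi_\varepsilon=(1-\varepsilon)\rho+\varepsilon\mu,\qquad \mathscr R_\varepsilon=\arg\max_{x\in\mathcal X}\Phi_\varepsilon(x).$$

Continuity and compactness ensure that $\mathscr R_\varepsilon\neq\emptyset$.

**Proposition 2.** *Let $\varepsilon\in[0,1]$ and $x\in\mathscr R_\varepsilon$.*

(i) *We have $0\le\rho^*-\rho(x)\le\varepsilon\mu_1$. In particular, the error is at most $\delta$ whenever $\varepsilon\le\delta/\mu_1$.*

(ii) *If $\varepsilon>0$, then $x$ is efficient.*

Part (i) is Weber's Proposition 4, with the same constant, and part (ii) is his Lemma 4(ii). We establish the error bound before the limit result because it replaces the semicontinuity argument there.

The *upper limit* $\overline{\mathcal Q}$ is the set of all limits of convergent sequences $x_k\in\mathscr R_{\varepsilon_k}$ with $\varepsilon_k\in(0,1]$ and $\varepsilon_k\to0$. The *lower limit* is its subset

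$$\underline{\mathcal Q}=\Big\{x\in\mathcal X:\lim_{\varepsilon\to0^+}\operatorname{dist}(x,\mathscr R_\varepsilon)=0\Big\}.$$

Let $\mathcal L=\arg\max_{x\in\Psi}\mu(x)$ be the set of pseudo-robust decisions with the best average ratio.

**Proposition 3.** *The upper limit $\overline{\mathcal Q}$ is nonempty, and*

$$\underline{\mathcal Q}\subset\overline{\mathcal Q}\subset\mathcal L\subset\mathcal R .$$

Thus every accumulation point of the method is robust. The existence of a robust decision follows without a separate argument.²

### 3.3. Upper and Lower Limits

Weber's Proposition 3 states that a limit set $\mathcal Q$ is nonempty and contained in $\mathcal R$. The formula in his endnote 21 defines $\mathcal Q$ as $\underline{\mathcal Q}$. The next sentence of that endnote, and Step 2 of his proof, take $\mathcal Q$ to contain all accumulation points, which is a property of $\overline{\mathcal Q}$. Proposition 3 gives the inclusion for both sets and nonemptiness for $\overline{\mathcal Q}$. The remaining claim, $\underline{\mathcal Q}\ne\emptyset$, fails under his assumptions.

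**Example 1.** Let $m=n=2$ and $f(x)=x$. For $t\in[0,1/16]$, put

$$p(t)=\left(\tfrac12-t^2,\ \tfrac34+4t-t^2\right)\in(0,1)^2,$$

and let $q(t)$ be $p(t)$ with its coordinates exchanged. For integers $k\ge16$, let $z_k=p(1/k)$ if $k$ is even and $z_k=q(1/k)$ if $k$ is odd. The action set

$$\mathcal X=\{e_1,e_2,p(0),q(0)\}\cup\{z_k:k\ge16\}$$

is compact, with $f_1^*=f_2^*=1$. Both criteria are positive at $p(0)$, so Weber's condition (N) holds. At $p(t)$ and $q(t)$, we have $\rho=\frac12-t^2$ and $\mu-\rho=\frac18+2t$, so the augmented index equals

$$\tfrac12+\tfrac{\varepsilon}{8}+\varepsilon^2-(t-\varepsilon)^2 .$$

At $e_1$ and $e_2$, it equals $\varepsilon/2\le1/2$. Hence $\mathscr R_{1/k}=\{z_k\}$ for every $k\ge16$, and any point of $\underline{\mathcal Q}$ would be the limit of $(z_k)$. But the even terms tend to $(\frac12,\frac34)$ and the odd terms tend to $(\frac34,\frac12)$. Therefore $\underline{\mathcal Q}=\emptyset$.

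**Remark 1.** Suppose that $\mathcal L=\{\hat x\}$, as is the case when the robust decision is unique. By Proposition 3, any selection $x_\varepsilon\in\mathscr R_\varepsilon$ has $\hat x$ as its only accumulation point as $\varepsilon\to0^+$. Compactness then gives $x_\varepsilon\to\hat x$, so $\underline{\mathcal Q}=\overline{\mathcal Q}=\{\hat x\}$.

### 3.4. Limited Ambiguity and Criterion Ambiguity

For a nonempty set $\Omega\subset\mathbb R_+^n\setminus\{0\}$ of admissible weights, let $\rho(x|\Omega)=\inf_{w\in\Omega}F(x|w)/F^*(w)$. Write $\operatorname{cone}(\Omega)$ for the set of finite nonnegative combinations of elements of $\Omega$. The argument for Proposition 1 extends to this setting.

**Proposition 4.** *If the nonempty sets $\Omega,\Lambda\subset\mathbb R_+^n\setminus\{0\}$ satisfy $\operatorname{cone}(\Omega)=\operatorname{cone}(\Lambda)$, then $\rho(\cdot|\Omega)=\rho(\cdot|\Lambda)$.*

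An *extremal base* $\Lambda$ in Weber's sense has the same convex hull as $\{w/\|w\|_1:w\in\Omega\}$, so it generates the same cone as $\Omega$. The extremal-base formula in his Proposition 5 follows. If the criteria also depend on an unknown state, and our assumptions hold in each state, then Proposition 4 applies state by state. Taking the infimum over states and exchanging the two infima gives the formula in his Proposition 6.

## 4. Discrete Applications

For a finite action set, no limit is needed. Let $\gamma>0$ be the smallest value of $\rho^*-\rho(x)$ over $x\in\mathcal X\setminus\Psi$, with $\gamma=\infty$ if $\Psi=\mathcal X$.

**Corollary 1.** *If $\mathcal X$ is finite, then $\mathscr R_\varepsilon=\mathcal L$ for all $\varepsilon\in(0,1]$ with $\varepsilon\mu_1<\gamma$. Consequently, $\underline{\mathcal Q}=\overline{\mathcal Q}=\mathcal L\ne\emptyset$.*

The lower-limit formulas that Weber (2026, section 4) uses for finite action sets are therefore valid as written. For the designs in Section 1.1, we have $\gamma=0.4$ and $\mu_1=0.65$, so the corollary guarantees that every $\varepsilon\in(0,8/13)$ selects the robust design $(6,7)$.

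## 5. Conclusion

The main results on relatively robust multicriteria decisions rest on two comparisons. A guarantee against a rival on every criterion carries over to every weighted sum. For $\varepsilon>0$, a maximizer of the augmented index has an average ratio at least as high as that of any rival whose index is no lower. On a compact action set with continuous criteria, the second comparison survives passage to accumulation points, although the maximizers need not converge.

## Appendix. Proofs

**Proof of Proposition 1.** Let $r=\phi_j(x)$ be the smallest of the ratios $\phi_i(x)$. Every rival $x'\in\mathcal X$ satisfies

$$f_i(x)\ge rf_i^*\ge rf_i(x'),\qquad i\in\mathcal N .$$

Given $\lambda\in\Delta$, take $x'$ optimal for $\lambda$, multiply by $\lambda_i$, and sum. This gives $F(x|\lambda)\ge rF^*(\lambda)$, with equality for $\lambda=e_j$. □

**Proof of Proposition 2.** (i) Take $\hat x\in\Psi$. Since $0\le\rho\le\mu\le\mu_1$,

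$$\rho(x)\le\rho^*\le\Phi_\varepsilon(\hat x)\le\Phi_\varepsilon(x)\le\rho(x)+\varepsilon\mu_1 .\tag{A.1}$$

(ii) For $\varepsilon>0$, every $x'\in\mathcal X$ satisfies

$$\rho(x')\ge\rho(x)\quad\Longrightarrow\quad\mu(x')\le\mu(x),\tag{A.2}$$

since otherwise $\Phi_\varepsilon(x')>\Phi_\varepsilon(x)$. By (3), no $x'$ dominates $x$. □

**Proof of Proposition 3.** By compactness, any sequence $x_k\in\mathscr R_{1/k}$ has a convergent subsequence, so $\overline{\mathcal Q}\neq\emptyset$. The first inclusion is immediate from the definitions.

Let $x_k\in\mathscr R_{\varepsilon_k}$ converge to $x$, where $0<\varepsilon_k\to0$. For every $\hat x\in\Psi$, (A.1) and (A.2) give

$$\rho(x_k)\ge\rho^*-\varepsilon_k\mu_1,\qquad\mu(x_k)\ge\mu(\hat x).$$

In the limit, $\rho(x)=\rho^*$ and $\mu(x)\ge\mu(\hat x)$, so $x\in\mathcal L$. Finally, by (3), a decision dominating a point of $\mathcal L$ would lie in $\Psi$ and have a larger average ratio, which is impossible. Hence $\mathcal L\subset\mathcal R$. □

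**Proof of Proposition 4.** Fix $x$, and let $r=\rho(x|\Lambda)\ge0$. For each rival $x'$, the inequality $F(x|w)\ge rF(x'|w)$ holds for all $w\in\Lambda$. It is linear in $w$, so it holds on $\operatorname{cone}(\Lambda)\supset\Omega$. Maximizing over $x'$ gives $\rho(x|\Omega)\ge r$. The reverse inequality follows by exchanging $\Omega$ and $\Lambda$. □

**Proof of Corollary 1.** By (A.1), the condition $\varepsilon\mu_1<\gamma$ forces $\mathscr R_\varepsilon\subset\Psi$. On $\Psi$, we have $\Phi_\varepsilon=(1-\varepsilon)\rho^*+\varepsilon\mu$, whose set of maximizers is $\mathcal L$ for $\varepsilon>0$. Thus $\mathscr R_\varepsilon$ equals the nonempty finite set $\mathcal L$ for all small $\varepsilon>0$, and so do both limits. □

## Endnotes

¹ Weber's condition (N) requires a single decision $x_d$ with $F(x_d|\lambda)>0$ for all $\lambda\in\Delta$. Taking $\lambda=e_i$ gives $f_i^*>0$, so our assumptions cover every problem that he admits.

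² This is the existence part of Weber's Lemma 2. That lemma also asserts that $\mathcal R$ is compact, which we do not use and which can fail. Let $f(x)=x$ on the subset of $\mathbb R^3$ consisting of $e_1$, $e_2$, $(\frac12,\frac12,1)$, and the points $(\frac12,\frac12+t,\frac34-t)$ for $t\in[0,\frac14]$. Here $\rho^*=\frac12$. The points with $t>0$ are robust, but their limit at $t=0$ is dominated by $(\frac12,\frac12,1)$.

## References

Attouch H (1996) Viscosity solutions of minimization problems. *SIAM J. Optim.* 6(3):769–806.

Bachtler O (2026) Folklore in multi-objective optimisation. Preprint, arXiv:2601.15499.

Becker Y, Halffmann P, Schöbel A (2026) Exact transformation of uncertainty sets for minmax regret robust optimization. Preprint, arXiv:2612.05257.

Cauchy A-L (1821) *Cours d'Analyse de l'École Royale Polytechnique* (Debure, Paris).

Hauser R, Krishnamurthy V, Tütüncü RH (2013) Relative robust portfolio optimization. Preprint, arXiv:1305.0144.

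Kalai E, Smorodinsky M (1975) Other solutions to Nash's bargaining problem. *Econometrica* 43(3):513–518.

Kouvelis P, Yu G (1997) *Robust Discrete Optimization and Its Applications* (Springer, New York).

Steuer RE, Choo E-U (1983) An interactive weighted Tchebycheff procedure for multiple objective programming. *Math. Programming* 26(3):326–344.

Weber TA (2023) Relatively robust decisions. *Theory Decision* 94(1):35–62.

Weber TA (2026) Relatively robust multicriteria decisions. *Management Sci.* 72(4):3175–3203.

Wierzbicki AP (1980) A mathematical basis for satisficing decision making. Working Paper WP-80-090, IIASA, Laxenburg, Austria.
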